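\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Kone}{\mathcal{K}_1(\mathbb{D})}

\begin{document}

\title{Optimal Convergence Rates for Matching Pursuit with Gaussian Bumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze matching pursuit for the dictionary of Gaussians with arbitrary centers and widths. For general dictionaries, Klusowski and Siegel showed that its worst-case exponent on the variation space is $0.182\ldots$, far below the optimal value $1/2$. We prove that for Gaussians on the line there is no such loss, target by target. If sums of $n$ Gaussians, with no restriction on coefficients or separation, can approximate $f\in L^2(\R)$ at a rate $n^{-\alpha}$ with $\alpha\le1$, then matching pursuit converges at that rate. In dimension $d$ the algorithm matches best wavelet approximation up to the order $n^{-1/d}$. For $d=1,2$ it therefore attains the optimal rate $n^{-1/2}$ on the variation space, and we show that its coefficients have minimal $\ell^1$ norm up to a constant. The proofs rest on a family of weighted energies that no greedy step can increase, and on a Bernstein inequality for sums of Gaussians.
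\end{abstract}

\section{Introduction}

Matching pursuit \cite{MZ} builds a sparse approximation one term at a time. It fits a single element of a dictionary to the residual, subtracts the fit, and never revises an earlier term. The same procedure underlies projection pursuit regression \cite{J87} and $L^2$ boosting \cite{Fr}, and in approximation theory it is called the pure greedy algorithm \cite{DT}. The basic question is how much accuracy is lost by not revising. For the worst dictionary the answer is now known. Our objective is to answer it for a classical dictionary that is given in advance.

Let $\D=-\D$ be a set of unit vectors, called atoms, in a real Hilbert space. Starting from $f_0=0$, and writing $r_n=f-f_n$, matching pursuit performs the steps
\begin{equation}\label{mp}
\varphi_n\in\argmax_{\varphi\in\D}\langle r_{n-1},\varphi\rangle,\qquad a_n=\langle r_{n-1},\varphi_n\rangle,\qquad f_n=f_{n-1}+a_n\varphi_n.
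\end{equation}
For a set of vectors $\mathcal B$, let $\sigma_n(f,\mathcal B)$ be the distance from $f$ to the linear combinations of at most $n$ elements of $\mathcal B$, with $\sigma_0(f,\mathcal B)=\|f\|$. No method using $n$ atoms can have error below $\sigma_n(f,\D)$.

Greedy algorithms are usually compared on the variation space $\Kone$, whose unit ball is the closed convex hull of $\D$. There one has
\[
\sigma_n(f,\D)\le \|f\|_{\Kone}\,n^{-1/2},
\]
and the relaxed and orthogonal greedy algorithms, which do revise their coefficients, attain this order \cite{J92,DT}. For \eqref{mp}, the estimate
\begin{equation}\label{general}
\|f-f_n\|\le C\|f\|_{\Kone}\,n^{-\alpha}
\end{equation}
was proved with $\alpha=1/6$ by DeVore and Temlyakov \cite{DT}, with $\alpha=11/62$ by Konyagin and Temlyakov \cite{KT}, and with $\alpha=0.182\ldots$ by Sil'nichenko \cite{Sil}. Building on \cite{LT,L09}, Klusowski and Siegel \cite{KS} showed that the last exponent cannot be increased.

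These lower bounds use dictionaries designed to defeat the algorithm. Better upper bounds are available when the atoms are nearly orthogonal. Livshitz \cite{Lcoh} obtained $\alpha=1/2$ when the cumulative coherence is below $1/3$, and showed that finite cumulative coherence is not enough. Under related conditions sparse targets are approximated exponentially fast \cite{GV}. For arbitrary dictionaries, matching pursuit is known to be optimal on certain classes of slowly approximable functions \cite{L04}; see \cite{ST} for recent general estimates.

The first concrete dictionary discussed in \cite{KS} consists of Gaussian bumps. For a function $\chi$ on $\R^d$ and a point $z=(x,t)$ of $X=\R^d\times(0,\infty)$, put $\chi_z(y)=t^{-d/2}\chi((y-x)/t)$. From now on
\begin{equation}\label{dict}
\D=\{\pm g_z:\ z\in X\}\subset L^2(\R^d),\qquad g(y)=\pi^{-d/4}e^{-|y|^2/2}.
\end{equation}
With this normalization $\Kone$ is the Besov space $\dot B^{d/2}_{1,1}$. (Bumps of height one on the line give Meyer's bump algebra $\dot B^1_{1,1}$ \cite{Me}.) The maximum in \eqref{mp} is attained, since $g_z\to0$ weakly as $z$ leaves the compact subsets of $X$. The dictionary has coherence one, and matching pursuit misplaces its first atom even for a sum of two bumps \cite{DLT}. We know of no earlier rate for it on $\Kone$ beyond \eqref{general}.

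Our results allow shrinkage and inexact maximization. Write $\|r\|_*=\sup_{\varphi\in\D}\langle r,\varphi\rangle$ and consider any sequence of steps with
\begin{equation}\label{alg}
\varphi_n\in\D,\quad \langle r_{n-1},\varphi_n\rangle\ge\theta\|r_{n-1}\|_*,\qquad a_n=s\langle r_{n-1},\varphi_n\rangle,\qquad f_n=f_{n-1}+a_n\varphi_n.
\end{equation}
Here $0<s\le1$, and $\theta=\theta(d)\in(0,1)$ is the constant fixed in Lemma \ref{heat}. This includes \eqref{mp}. In the theorems below, $C$ is independent of $f$, of $n$, and of the choices made in \eqref{alg}.

\begin{theorem}\label{line}
Let $d=1$. There is an absolute constant $b>1$ such that, for every $f\in L^2(\R)$ and every $n$, the iterates \eqref{alg} satisfy
\begin{equation}\label{instance}
\|f-f_n\|\le C\max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^{b}\sigma_k(f,\D).
\end{equation}
In particular, for $0<\alpha\le1$ we have $\|f-f_n\|=O(n^{-\alpha})$ if and only if $\sigma_n(f,\D)=O(n^{-\alpha})$.
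\end{theorem}

For positive integers $K$ and $n$, \eqref{instance} gives the Lebesgue-type inequality
\[
\|f-f_{Kn}\|\le C\sigma_n(f,\D)+CK^{-b}\|f\|.
\]
Thus any sum of $n$ Gaussians is reproduced to relative accuracy $\varepsilon$ in $O(n/\varepsilon)$ steps, however much its terms overlap or cancel. We show in Section \ref{lower} that this is false when $d\ge2$. What survives in every dimension is a comparison with wavelets.

\begin{theorem}\label{wavelet}
Let $\Psi$ be an orthonormal basis of compactly supported $C^{d+1}$ wavelets for $L^2(\R^d)$. There is a $b=b(d)>1/d$ such that, for every $f\in L^2(\R^d)$ and every $n$, the iterates \eqref{alg} satisfy
\[
\|f-f_n\|\le C\max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^{b}\sigma_k(f,\Psi).
\]
\end{theorem}

\begin{theorem}\label{variation}
Let $d\in\{1,2\}$. For every $f\in\Kone$, the iterates \eqref{alg} satisfy
\[
\|f-f_n\|\le C\|f\|_{\Kone}\,n^{-1/2}\qquad\text{and}\qquad \|f\|_{\Kone}\le\sum_{n=1}^\infty a_n\le C\|f\|_{\Kone}.
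\]
No method using $n$ Gaussians has a better order on the unit ball of $\Kone$.
\end{theorem}

The second estimate says that matching pursuit solves the basis pursuit problem \cite{CDS} up to a constant factor. In the example of \cite{KS}, by contrast, the partial sums of the coefficients grow like a power of $n$.

Known wavelet estimates give further consequences of Theorem \ref{wavelet}. The rate is $n^{-1}$ for compactly supported functions of bounded variation on the line \cite{DeV}, hence for compactly supported members of the bump algebra. It is $n^{-1/2}$ on $BV(\R^2)$ \cite{CDPX,CDDD}.

The starting point of the proof is that the heat flow maps multiples of atoms to multiples of atoms. In \eqref{mp}, the function $h\mapsto\|r_{n-1}-a_ne^{h\Delta}\varphi_n\|$, which is defined for small $|h|$, therefore has a minimum at $h=0$. So $r_n$ is orthogonal to $\Delta\varphi_n$, and for $f\in H^1$ we obtain a second Pythagorean identity,
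\[
\|\nabla r_{n-1}\|^2=\|\nabla r_n\|^2+a_n^2\|\nabla\varphi_n\|^2.
\]
This limits how much energy the algorithm can push to fine scales. Most of the work consists in localizing this observation, so that the meaning of ``fine'' adapts to the target.

Two questions remain open. For $d\ge3$ we obtain only the exponent $\min(b,1/2)>1/d$ on $\Kone$. This improves on \eqref{general} for $d\le5$, but we do not know the true exponent. We also have not determined how large $b$ can be in Theorem \ref{line}.

\section{Comparison with Best Approximation}

In this section we reduce the upper bounds to two propositions. Constants $C,c>0$ may change from line to line. They depend only on $d$, $s$, and fixed auxiliary data such as $\Psi$ or an exponent $p$. For a cube $Q$ with center $c_Q$ and side $\ell(Q)$, we write $\lambda Q$ for the closed concentric cube of side $\lambda\ell(Q)$.

\subsection{Basic Setup}

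The steps \eqref{alg} satisfy
\begin{equation}\label{energy}
\|r_{n-1}\|^2-\|r_n\|^2=s(2-s)\langle r_{n-1},\varphi_n\rangle^2\ge\max\big(a_n^2,\ s\theta^2\|r_{n-1}\|_*^2\big).
\end{equation}
By H\"older's inequality it follows that, for $0<p\le2$,
\begin{equation}\label{holder}
\sum_{2^j\le i<2^{j+1}}a_i^p\le\big(2^{j(1/p-1/2)}\|r_{2^j-1}\|\big)^p.
\end{equation}

Equip $X$ with the measure $d\mu=t^{-d-1}dx\,dt$ and the hyperbolic metric $\rho$, given by
\begin{equation}\label{metric}
2\cosh\rho(z,z')=\frac{|x-x'|^2+t^2+t'^2}{tt'}.
\end{equation}
Both are invariant under the maps $(x,t)\mapsto(x_0+t_0x,t_0t)$.

Fix a real radial function $\psi$ with $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$ and $\int_0^\infty\hat\psi(ye_1)^2\,dy/y=1$, where $\hat\psi(\xi)=\int\psi(x)e^{-ix\cdot\xi}dx$. Let $Wf(z)=\langle f,\psi_z\rangle$. For a bounded weight $w$ on $X$ define
\[
E_w(f,\tilde f)=\int_X w\,Wf\,W\tilde f\,d\mu,\qquad E_w(f)=E_w(f,f).
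\]
If the weight is a function $v(t)$ of the scale alone, Plancherel's theorem gives
\begin{equation}\label{calderon}
E_v(f,\tilde f)=\int_0^\infty\big\langle f,\,v\big(y(-\Delta)^{-1/2}\big)\tilde f\big\rangle\,\hat\psi(ye_1)^2\,\frac{dy}{y}.
\end{equation}
In particular $E_1(f)=\|f\|^2$. Since $\hat\psi/\hat g\in C_c^\infty$, the function $\psi$ is the convolution of $g$ with an integrable function. Hence there is an $A\ge1$ such that
\begin{equation}\label{sup}
|Wr(z)|\le A\|r\|_*\qquad(r\in L^2,\ z\in X).
\end{equation}

The cells $T_Q=Q\times[\ell(Q),2\ell(Q))$, with $Q$ a dyadic cube, partition $X$. They all have the same hyperbolic diameter and the same measure, which is at most one. Set
\[
\gamma_Q(f)=\|Wf\|_{L^2(T_Q,\mu)},\qquad |f|_p=\Big(\sum_Q\gamma_Q(f)^p\Big)^{1/p},\qquad \tau_N(f)=\min_{|\mathcal Q|\le N}\Big(\sum_{Q\notin\mathcal Q}\gamma_Q(f)^2\Big)^{1/2}.
\]
Then $\tau_0(f)=\|f\|$, and $|\cdot|_p^p$ is subadditive for $p\le1$. We will use the elementary inequalities
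\begin{equation}\label{stechkin}
\tau_{N+N'}(f+\tilde f)\le\tau_N(f)+\tau_{N'}(\tilde f),\qquad \tau_N(f)\le(N+1)^{1/2-1/p}|f|_p\quad(0<p\le2).
\end{equation}
The quantity $|f|_p$ is a version of the quasi-norm of $\dot B^{d(1/p-1/2)}_{p,p}$, although the proofs do not use this. The following estimate is standard (cf.\ \cite{FJ}).

\begin{lemma}\label{decay}
Let $\nu>d$ be an integer, and let $\chi\in C^\nu$ satisfy $|\partial^j\chi(y)|\le(1+|y|)^{-\nu}$ for $|j|\le\nu$. Then
\begin{equation}\label{majorant}
|W\chi(x,t)|\le C\min(t^\nu,t^{-d/2})\Big(1+\frac{|x|}{1+t}\Big)^{-\nu}.
\end{equation}
If $\nu p>d$, then $|\chi_z|_p\le C$ for all $z\in X$. In particular, $\sup_{\varphi\in\D}|\varphi|_p<\infty$ for every $p>0$.
\end{lemma}

\begin{proof}
For $t\le1$, use the vanishing moments of $\psi$ to subtract the Taylor polynomial of $\chi$ at $x$ of degree $\nu-1$. The remainder at $y$ is at most $C|y-x|^\nu(1+|y-x|)^\nu(1+|x|)^{-\nu}$, which gives \eqref{majorant}. For $t\ge1$, the region $|y|\le|x|/2$ contributes at most $Ct^{-d/2}(1+|x|/t)^{-\nu}$. Its complement contributes at most $Ct^{-d/2}\min(1,t^d(1+|x|)^{-\nu})$, which also suffices.

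The right side of \eqref{majorant} belongs to $L^p(\mu)$ when $\nu p>d$, and it varies by a bounded factor on sets of bounded hyperbolic diameter. The bound on $|\chi_z|_p$ follows from the invariance of $\mu$ and $\rho$.
\end{proof}

The first proposition contains everything we need about the algorithm.

\begin{proposition}\label{greedy}
There is a $b=b(d)\in(1/d,\,1/d+1/2)$ such that, for every $f\in L^2(\R^d)$ and every $n$, the iterates \eqref{alg} satisfy
\[
(n+1)^b\|r_n\|\le C\max_{0\le k\le n}(k+1)^b\tau_k(f).
\]
\end{proposition}

The second is a Bernstein inequality.

\begin{proposition}\label{bernstein}
Let $d=1$ and $0<p\le1$. Every linear combination $S$ of $n$ Gaussians satisfies
\begin{equation}\label{bern}
|S|_p\le Cn^{1/p-1/2}\|S\|,
\end{equation}
where $C$ is independent of $n$ and of the coefficients, centers and widths.
\end{proposition}

Inequalities of this kind are classical for rational functions \cite{Pek} and free-knot splines \cite{Pet}. For Gaussians, direct approximation estimates were proved in \cite{KP,HR}, but we have not found the inverse estimate \eqref{bern} in the literature. The propositions are proved in Sections \ref{greedy-section} and \ref{bernstein-section}.

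\subsection{Deduction of the Theorems}

\begin{proof}[Proof of Theorems \ref{line} and \ref{wavelet}]
Choose $p$ with $\max(1,b+1/2)<1/p<1+1/d$, and put $\beta=1/p-1/2>b$. Let $\mathcal B=\D$ for Theorem \ref{line} and $\mathcal B=\Psi$ for Theorem \ref{wavelet}. In both cases \eqref{bern} holds for linear combinations of $n$ elements of $\mathcal B$. For $\Psi$ this follows from Lemma \ref{decay} with $\nu=d+1$, orthonormality and H\"older's inequality.

We may assume $f\ne0$. Let $M=\max_{k\le n}(k+1)^b\sigma_k(f,\mathcal B)$. For $2^j\le n+1$, choose a combination $S_j$ of at most $2^j-1$ elements with $\|f-S_j\|\le2M2^{-jb}$, so that $S_0=0$. Applying \eqref{bern} to the differences $S_i-S_{i-1}$ and summing gives $|S_j|_p\le CM2^{j(\beta-b)}$. If $k\le n$ and $2^j\le k+1<2^{j+1}$, then \eqref{stechkin} yields
\[
\tau_k(f)\le\|f-S_j\|+(k+1)^{-\beta}|S_j|_p\le CM(k+1)^{-b}.
\]
Now apply Proposition \ref{greedy}.
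\end{proof}

\begin{proof}[Proof of Theorem \ref{variation}]
Lemma \ref{decay} and Fatou's lemma give $|f|_1\le C\|f\|_{\Kone}$. In any dimension, Proposition \ref{greedy} and \eqref{stechkin} then give
\[
\|r_n\|\le C\|f\|_{\Kone}(n+1)^{-\min(b,1/2)}.
\]
For $d\le2$ we have $b>1/2$, which proves the first claim. It also shows that $f=\sum a_n\varphi_n$, so $\|f\|_{\Kone}\le\sum a_n$.

Let $\gamma^*_1\ge\gamma_2^*\ge\cdots$ be the decreasing rearrangement of $(\gamma_Q(f))$. Proposition \ref{greedy} and the definition of $\tau$ give
\[
\|r_{2^j-1}\|\le C\sum_{i=0}^j2^{(i-j)b}\tau_{2^i-1}(f),\qquad \tau_{2^i-1}(f)\le\sum_{l\ge i}2^{l/2}\gamma^*_{2^l}.
\]
Using \eqref{holder} with $p=1$, and $b>1/2$, we conclude that
\[
\sum_na_n\le\sum_{j\ge0}2^{j/2}\|r_{2^j-1}\|\le C\sum_{i\ge0}2^{i/2}\tau_{2^i-1}(f)\le C\sum_{l\ge0}2^l\gamma^*_{2^l}\le C|f|_1.
\]
The optimality of the order is Proposition \ref{sharp}(a) below.
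\end{proof}

\section{Proof of Proposition \ref{greedy}}\label{greedy-section}

We will show that if most of the energy of $f$ lies in $N$ cells, then most of the energy of every later residual lies in $O(N)$ cells, up to a small fraction of $\|f\|^2$. By \eqref{sup}, such a residual correlates well with some atom.

\subsection{An Inner Product Inequality}

We begin with a robust form of the observation about the heat flow. The point of the next lemma is that $\kappa$ exceeds $1/2$.

\begin{lemma}\label{heat}
There are $\kappa>1/2$ and $\theta\in(0,1)$, depending only on $d$, with the following property. If $r\in L^2$ and $\varphi\in\D$ satisfy $\langle r,\varphi\rangle\ge\theta\|r\|_*$, then
\[
\langle r,B\varphi\rangle\ge\kappa\|r\|_*\langle\varphi,B\varphi\rangle
\]
for $B=I$ and for all the operators $B=I-e^{h\Delta}$, $h>0$.
\end{lemma}

\begin{proof}
By translation, dilation and homogeneity we may assume that $\varphi=g$ and $\|r\|_*=1$. Put $y(h)=(1+2h)^{-d/4}$. Then
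\[
e^{h\Delta}g=y(h)\,g_{(0,\sqrt{1+2h})},\qquad m(h):=\langle g,(I-e^{h\Delta})g\rangle=1-(1+h)^{-d/2}.
\]
For $h>0$ we have $m<1-y^2<2(1-y)$. The continuous function $(1-y)/m$ tends to $1$ both as $h\to0$ and as $h\to\infty$. Its infimum $\kappa_0$ is therefore larger than $1/2$.

Let $\Phi(h)=y(h)-\langle r,e^{h\Delta}g\rangle$ and $h_0=\sqrt{1-\theta}$. Then $\Phi\ge0$, $\Phi(0)\le h_0^2$, and
\[
\langle r,(I-e^{h\Delta})g\rangle=1-y(h)+\Phi(h)-\Phi(0).
\]
The function $\Delta^2g$ is the convolution of $g_{(0,1/2)}$ with a Schwartz function, and $e^{h\Delta}$ sends each atom to an atom multiplied by a number in $(0,1]$. Hence $|\Phi''|\le C$ on $[0,\infty)$.

For $h\ge h_0$ we have $\Phi(h)-\Phi(0)\ge-h_0^2\ge-h_0\min(h,1)$. For $h<h_0$, the mean value theorem gives
\[
\frac{\Phi(h)-\Phi(0)}h\ge\frac{\Phi(h_0)-\Phi(0)}{h_0}-Ch_0\ge-(1+C)h_0.
\]
Since $m(h)\ge c\min(h,1)$, in both cases $\Phi(h)-\Phi(0)\ge-Ch_0m(h)$. Fix $\theta$ so close to $1$ that $\kappa=\kappa_0-Ch_0>1/2$. The case $B=I$ follows by letting $h\to\infty$.
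\end{proof}

\subsection{Monotone Weighted Energies}

The slack in Lemma \ref{heat} lets us use weights that vary in space, in the spirit of Agmon's method for elliptic equations \cite{Ag}. Let $\eta:\R^d\to[0,\infty)$ be $1$-Lipschitz for the Euclidean metric, let $\zeta:X\to\R$ be $1$-Lipschitz for $\rho$, and let $L>0$. Define
\begin{equation}\label{weights}
u(x,t)=e^{\epsilon\zeta(x,t)}\Big(1+\frac{\epsilon^2\eta(x)^2}{t^2}\Big),\qquad w=\frac{u}{L+u}.
\end{equation}

\begin{lemma}\label{monotone}
There is an $\epsilon=\epsilon(d)\in(0,1/4]$ such that, for all $\eta,\zeta,L$ as above, every step of \eqref{alg} satisfies $E_w(r_n)\le E_w(r_{n-1})$.
\end{lemma}

\begin{proof}
The class of weights \eqref{weights} is invariant under translations and dilations. So we may assume that $\varphi_n=g$ and that $r=r_{n-1}$ has $\|r\|_*=1$. Then $0\le a_n\le1$. With $o=(0,1)$, freeze the weight by setting
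\[
u_0(t)=e^{\epsilon\zeta(o)}\Big(1+\frac{\epsilon^2\eta(0)^2}{t^2}\Big),\qquad v(t)=\frac{u_0(t)}{L+u_0(t)}=\int_0^\infty\big(1-e^{-yu_0(t)/L}\big)e^{-y}dy.
\]
For each $y$, the integrand is a non-negative combination of $1$ and of a function $1-e^{-h/t^2}$ with $h\ge0$. By \eqref{calderon}, the form $E_v$ is therefore a non-negative superposition of the forms of $I$ and $I-e^{h\Delta}$, $h>0$. Lemma \ref{heat} gives
\begin{equation}\label{frozen}
E_v(r,g)\ge\kappa E_v(g).
\end{equation}

Next we compare $w$ with $v$. The function $x\mapsto(1+\epsilon^2\eta(x)^2/t^2)^{1/2}$ is at least $1$ and is $(\epsilon/t)$-Lipschitz. Hence
\[
\Lambda^{-1}\le \frac{u}{u_0}\le\Lambda,\qquad\text{where}\quad\Lambda(z)=e^{\epsilon\rho(z,o)}\Big(1+\frac{\epsilon|x|}t\Big)^2.
\]
The map $u\mapsto u/(L+u)$ is increasing and concave, and it vanishes at $0$. It follows that $|w-v|\le(\Lambda-1)v$, that $v(t)\le\max(1,t^{-2})v(1)$, and that $v(t)\ge v(1)$ for $t\le1$. Consequently
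\[
\int_X|w-v|\,|Wg|\,d\mu\le\omega(\epsilon)v(1),\qquad E_v(g)\ge c_0v(1),
\]
where
\[
\omega(\epsilon)=\int_X(\Lambda-1)\max(1,t^{-2})|Wg|\,d\mu,\qquad c_0=\int_{t\le1}|Wg|^2d\mu>0.
\]
These two numbers do not depend on $\eta,\zeta$ or $L$.

We claim that $\omega(1/4)<\infty$. Use \eqref{majorant} with $\nu$ large. On $t\le1$ the other factors grow only polynomially in $|x|$ and $1/t$. On $t\ge1$, \eqref{metric} gives $e^{\rho(z,o)}\le2t(1+|x|/t)^2$, so this part of the integral is at most $C\int_1^\infty t^{1/4-d/2}\,dt/t<\infty$. By dominated convergence, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Finally, $|Wr|\le A$ and $|Wg|\le A$ by \eqref{sup}. Together with \eqref{frozen}, this yields
\begin{align*}
E_w(r)-E_w(r-a_ng)&\ge a_n\big(2E_w(r,g)-E_w(g)\big)\\
&\ge a_n\big(2E_v(r,g)-E_v(g)-3A\omega(\epsilon)v(1)\big)\\
&\ge a_nv(1)\big((2\kappa-1)c_0-3A\omega(\epsilon)\big).
\end{align*}
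The last expression is non-negative when $\epsilon$ is small.
\end{proof}

\subsection{A Counting Lemma}

Let $Z\subset\R^d$ be finite and let $R\ge4$ be an integer. Call a dyadic cube $Q$ \emph{$R$-branching} if
\[
9Q\cap Z\ne\emptyset\qquad\text{and}\qquad \diam(Z\cap2^RQ)>2^{-R}\ell(Q).
\]
The next bound does not depend on the range of distances in $Z$. The argument is of the kind used for well-separated pair decompositions \cite{CK}.

\begin{lemma}\label{count}
There are at most $CR|Z|$ cubes that are $R$-branching.
\end{lemma}

\begin{proof}
Let $Z_j=Z$ for all sufficiently negative $j$, and inductively let $Z_{j+1}$ be a maximal $2^{j+1}$-separated subset of $Z_j$. Every point of $Z$ is within $2^{j+1}$ of $Z_j$.

Let $Q$ be $R$-branching with $\ell(Q)=2^{j+R+2}$, and choose $y_Q\in Z_j$ within $2^{j+1}$ of $9Q$. The set $Z\cap2^RQ$ contains two points more than $2^{j+2}$ apart, and their nearest points in $Z_j$ differ. So $y_Q$ has a \emph{neighbor}, by which we mean another point of $Z_j$ at distance less than $2^{j+R'-1}$. Here $R'=2R+C$ is a suitable integer.

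If a point with a neighbor belongs to $Z_{j+R'}$, then its neighbor does not. Moreover, two points of $Z_{j+R'}$ cannot share a neighbor. So at most $2(|Z_j|-|Z_{j+R'}|)$ points of $Z_j$ have a neighbor. Each of them serves as $y_Q$ for at most $C$ cubes of the given size. The sum over $j$ telescopes to at most $CR'|Z|$.
\end{proof}

\subsection{Estimates for the Residuals}

With $\epsilon$ as in Lemma \ref{monotone}, fix exponents
\[
\frac1d<b<b_1<b_0<\frac{2+\epsilon}{2d}.
\]

\begin{lemma}\label{spread}
For all integers $N,K\ge1$ and $n\ge0$,
\[
\tau_{KN}(r_n)\le C\tau_N(f)+CK^{-b_0}\|f\|.
\]
\end{lemma}

\begin{proof}
Let $Q_1,\dots,Q_N$ realize $\tau_N(f)$, with centers $c_i$ and sides $\ell_i$. Take $L\ge2$, and define $u$ and $w$ by \eqref{weights} with
\[
\eta(x)=\min_i\big(\ell_i+|x-c_i|\big),\qquad\zeta(z)=\min_i\rho\big(z,(c_i,\ell_i)\big).
\]
On the cells $T_{Q_i}$ we have $u\le C$, and so $w\le C/L$. Outside $\Omega=\{u\le L\}$ we have $w\ge1/2$. Since $w\le1$, Lemma \ref{monotone} gives
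\begin{equation}\label{outside}
\int_{X\setminus\Omega}|Wr_n|^2d\mu\le2E_w(f)\le2\tau_N(f)^2+CL^{-1}\|f\|^2.
\end{equation}

We count the cells that meet $\Omega$. By \eqref{metric}, for every $i$,
\[
2\cosh\rho\big(z,(c_i,\ell_i)\big)\ge\frac{(\ell_i+|x-c_i|)^2}{2t\ell_i}\ge\frac{\eta(x)}{2t}.
\]
Hence $e^{\zeta(z)}\ge\eta(x)/(4t)$. Every $z=(x,t)\in\Omega$ therefore satisfies
\begin{equation}\label{omega}
\eta(x)\le C_1L^{1/(2+\epsilon)}t\qquad\text{and}\qquad\zeta(z)\le\epsilon^{-1}\log L.
\end{equation}
Let $j$ be the least positive integer with $2^j\ge2C_1L^{1/(2+\epsilon)}$. Suppose that $T_Q$ meets $\Omega$, and let $P$ be the dyadic ancestor of $Q$ of side $2^j\ell(Q)$. By the first bound in \eqref{omega}, $3P$ contains one of the centers. By the second, some index $i$ satisfies $\rho((c_P,\ell(P)),(c_i,\ell_i))\le C\log L$. For this index \eqref{metric} gives
\[
L^{-C}\le\ell_i/\ell(P)\le L^C,\qquad|c_i-c_P|\le L^C\ell(P).
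\]
Thus $P$ is $R$-branching for the set $Z=\{c_i,\ c_i+\ell_ie_1:\ i\le N\}$, with $R=\lceil C\log L\rceil$. By Lemma \ref{count}, the number of cells meeting $\Omega$ is at most
\[
C2^{jd}N\log L\le CNL^{d/(2+\epsilon)}\log L\le C_2NL^{1/(2b_0)}.
\]
Now take $L=(K/C_2)^{2b_0}$ in \eqref{outside}. If this value is less than $2$, then $K$ is bounded and the claim follows from $\tau_{KN}(r_n)\le\|f\|$.
\end{proof}

\begin{lemma}\label{lebesgue}
For all integers $N,K\ge1$ and $k\ge0$,
\[
\|r_{k+KN}\|\le C\tau_N(r_k)+CK^{-b_1}\|r_k\|.
\]
\end{lemma}

\begin{proof}
The steps after the $k$th form a run of \eqref{alg} with target $r_k$, so we may take $k=0$. Let $J=\lceil K^{b_1/b_0}\rceil$, and let $\Gamma=C\tau_N(f)+CJ^{-b_0}\|f\|$ be the bound on $\tau_{JN}(r_n)$ from Lemma \ref{spread}. By \eqref{sup},
\[
\|r_n\|^2\le JNA^2\|r_n\|_*^2+\Gamma^2.
\]
Inserting this in \eqref{energy} gives
\[
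\big(\|r_{n+1}\|^2-\Gamma^2\big)_+\le\Big(1-\frac{s\theta^2}{A^2JN}\Big)\big(\|r_n\|^2-\Gamma^2\big)_+.
\]
Hence $\|r_{KN}\|^2\le\Gamma^2+e^{-cK/J}\|f\|^2$. The last term is at most $CK^{-2b_1}\|f\|^2$ because $b_1<b_0$.
\end{proof}

It remains to iterate Lemma \ref{lebesgue}.

\begin{proof}[Proof of Proposition \ref{greedy}]
Choose an integer $l$ so large that $\beta=lb_1$ exceeds both $(l+1)b$ and $1/2$. Define $p<1$ by $1/p=\beta+1/2$. Fix $n$ and put
\[
M=\max_{0\le k\le n}(k+1)^b\tau_k(f),\qquad M'=\max_{0\le k\le n}(k+1)^b\|r_k\|.
\]
Let $1\le k\le n$. Lemma \ref{decay} and \eqref{holder} show that
\[
|f_k|_p^p\le C\sum_{i\le k}a_i^p\le C\big(M'k^{\beta-b}\big)^p.
\]
For an integer $K\ge2$, \eqref{stechkin} then gives
\[
\tau_{Kk}(r_k)\le\tau_k(f)+\tau_{(K-1)k}(f_k)\le k^{-b}\big(M+CK^{-\beta}M'\big).
\]
Apply Lemma \ref{lebesgue} with $Kk$ and $K^l$ in place of $N$ and $K$. With $J=K^{l+1}+1$, we get
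\[
\|r_{Jk}\|\le Ck^{-b}\big(M+K^{-\beta}M'\big).
\]
If $J\le i\le n$, take $k=\lfloor i/J\rfloor$, so that $\|r_i\|\le\|r_{Jk}\|$ and $i+1\le2Jk$. If $i<J$, use $\|r_i\|\le\|f\|\le M$. Together these give
\[
M'\le CJ^b\big(M+K^{-\beta}M'\big),
\]
with $C$ independent of $K$. Since $\beta>(l+1)b$, we can fix $K$ so that $CJ^bK^{-\beta}\le1/2$. Then $M'\le CM$.
\end{proof}

\section{Proof of Proposition \ref{bernstein}}\label{bernstein-section}

In this section $d=1$. The coefficients of $S$ can be arbitrarily large compared with $\|S\|$, so we cannot estimate term by term. We count sign changes instead.

\subsection{Sign Changes}

Let $V(F)$ be the supremum of the integers $N\ge0$ for which there are points $x_0<\dots<x_N$ with $F(x_{i-1})F(x_i)<0$ for all $i$. Clearly $V$ is lower semicontinuous under pointwise convergence. We use the classical variation diminishing property of the Gaussian kernel \cite{Ka}: if $F$ is bounded and piecewise continuous, then $V(e^{h\Delta}F)\le V(F)$ for $h>0$. The next lemma extends the heat flow argument of Kalai, Moitra and Valiant \cite{KMV} to polynomial coefficients.

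\begin{lemma}\label{signs}
If $F(x)=\sum_{i=1}^nP_i(x)e^{-(x-c_i)^2/(2t_i^2)}$ with non-zero real polynomials $P_i$, then
\[
V(F)\le\sum_{i=1}^n(\deg P_i+2).
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. By semicontinuity we may assume that $t_n<t_i$ for all $i<n$. The $i$th term equals $\tilde P_i(\partial)e^{t_i^2\Delta/2}\delta_{c_i}$ for a polynomial $\tilde P_i$ of the same degree as $P_i$. With $h=t_n^2/2$ we thus have
\[
F=e^{h\Delta}\big(F_0+\tilde P_n(\partial)\delta_{c_n}\big),
\]
where $F_0$ is a sum of $n-1$ terms of the original type, with unchanged degrees.

In $\tilde P_n(\partial)\delta_{c_n}$, replace $\delta_{c_n}$ by $y^{-1}\mathbf 1_{[c_n,c_n+y)}$ and $\partial$ by the backward difference quotient of step $y>0$. The result is a step function with $\deg P_n+1$ steps on an interval $J$ of length $(\deg P_n+1)y$. Let $F_y$ equal this step function on $J$ and equal $F_0$ elsewhere. There are at most $\deg P_n$ sign changes inside $J$ and two at its ends, so $V(F_y)\le V(F_0)+\deg P_n+2$. Since $e^{h\Delta}F_y\to F$ pointwise as $y\to0$, the same bound holds for $V(F)$.
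\end{proof}

\subsection{Decomposition into Smooth Bumps}

Let $S\ne0$ be a combination of $n$ Gaussians, and fix an integer $\nu>1/p$. Let $Z$ be the set of points at which one of $S,S',\dots,S^{(\nu+1)}$ changes sign. It is non-empty, and $|Z|\le Cn$ by Lemma \ref{signs}. On each component of $\R\setminus Z$, the functions $S,\dots,S^{(\nu)}$ are monotone and do not change sign.

The maximal dyadic intervals $I$ with $\dist(I,Z)\ge|I|$ partition $\R\setminus Z$. We call them Whitney intervals. By maximality, $7I$ meets $Z$. Define
\[
U_I=\{x\in11I:\ \dist(x,Z)\ge|I|/2\},\qquad\lambda_I=|I|^{1/2}\max_{U_I}|S|,
\]
and let $x_I\in U_I$ attain the maximum. Note that $2I\subset U_I$.

The function $|S|$ is monotone on the interval $\{|x-x_I|\le|I|/4\}$, so the integral of $S^2$ over this interval is at least $\lambda_I^2/4$. These intervals have bounded overlap, because their points lie in $12I$ and have distance from $Z$ between $|I|/4$ and $10|I|$. Thus
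\begin{equation}\label{square}
\sum_I\lambda_I^2\le C\|S\|^2.
\end{equation}

If $F'$ is monotone on $[x-h,x+h]$, then $F'(x)$ lies between the two difference quotients at $x$, and so $|F'(x)|\le2h^{-1}\max_{[x-h,x+h]}|F|$. Using this $\nu$ times with $h=|I|/(4\nu)$ gives
\[
|S^{(j)}|\le C\lambda_I|I|^{-j-1/2}\quad\text{on }\tfrac32I,\qquad0\le j\le\nu.
\]
Take a smooth partition of unity $(\chi_I)$ on $\R\setminus Z$, with $\chi_I$ supported in $\frac32I$ and $|\chi_I^{(j)}|\le C|I|^{-j}$ for $j\le\nu$. Lemma \ref{decay} gives $|\chi_IS|_p\le C\lambda_I$. Since $S=\sum_I\chi_IS$ in $L^2$, we obtain
\begin{equation}\label{atomic}
|S|_p^p\le C\sum_I\lambda_I^p.
\end{equation}

There are infinitely many Whitney intervals, so \eqref{square} does not yet control this sum. We must exclude the possibility that $S$ behaves like $|x-z|^{-1/2}$ over many scales near points $z\in Z$.

\begin{lemma}\label{levels}
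For every $\lambda>0$, at most $Cn$ Whitney intervals satisfy $\lambda\le\lambda_I<2\lambda$.
\end{lemma}

Assume this for the moment, and let $\lambda_*=\|S\|/\sqrt n$. Summing over dyadic levels, the terms of \eqref{atomic} with $\lambda_I<\lambda_*$ contribute at most $Cn\lambda_*^p$. By \eqref{square}, the others contribute at most $C\lambda_*^{p-2}\|S\|^2=Cn\lambda_*^p$. This proves Proposition \ref{bernstein}.

\subsection{Proof of Lemma \ref{levels}}

By homogeneity we take $\lambda=1$. Let $\mathcal F$ be the family of Whitney intervals with $1\le\lambda_I<2$, which is finite by \eqref{square}. We will subtract from $S$ a function that creates more sign changes than Lemma \ref{signs} allows, unless $|\mathcal F|\le Cn$. Let $R\ge7$ be a large absolute constant, an integer to be fixed in Step 3.

\medskip\noindent\emph{Step 1: clusters.} Discard the $R$-branching members of $\mathcal F$. By Lemma \ref{count} there are at most $CRn$ of them. For each remaining $I$, call $Y_I=Z\cap2^RI$ its \emph{cluster}. It has diameter at most $2^{-R}|I|$ and meets $7I$, so it lies in $9I$.

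If $Y_I$ meets $Y_{I'}$ and $|I|\le|I'|$, then $Y_I\subset2^RI'$, and hence $Y_I\subset Y_{I'}$. Any two clusters are therefore nested or disjoint, so there are at most $2|Z|$ different clusters. For intervals of the same length, the clusters are equal or disjoint.

Choose a point $z_Y$ in each cluster $Y$, and put
\[
O_Y=\big\{x:\ 4\diam Y<|x-z_Y|<\tfrac14\dist(Y,Z\setminus Y)\big\},
\]
where the distance to the empty set is infinite. This is a union of two intervals that do not meet $Z$. If $x\in O_Y$, then $Y=\{z\in Z:|x-z|\le2\dist(x,Z)\}$, so the sets $O_Y$ are pairwise disjoint. For $Y=Y_I$, the definitions give
\begin{equation}\label{position}
z_Y\pm|I|\in U_I\subset\big\{x:\ |I|/2\le|x-z_Y|\le10|I|\big\}\subset O_Y.
\end{equation}

\medskip\noindent\emph{Step 2: blocks.} At most ten intervals share both a cluster and a length. We can therefore keep at least a fraction $1/(20R)$ of the remaining intervals in such a way that
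\begin{itemize}
\item no two have the same cluster and the same length;
\item the integers $\log_2|I|$ are all congruent modulo $R$;
\item the numbers $x_I-z_{Y_I}$ all have the same sign.
\end{itemize}
We assume that this sign is positive, since otherwise the construction below can be mirrored. For each cluster, order its intervals by length and split them into \emph{blocks} of seven consecutive ones, discarding at most six. If $B$ is the total number of blocks, then
\begin{equation}\label{blocks}
|\mathcal F|\le CR(n+B).
\end{equation}

\medskip\noindent\emph{Step 3: the comparison function.} Consider a block $I_1,\dots,I_7$ with lengths $\ell_1<\dots<\ell_7$ and cluster $Y$, and write $z=z_Y$. The points $x_{I_i}$ lie in the right half of $O_Y$, so $S$ has the same sign $\varsigma\in\{\pm1\}$ at all of them. Let $G_0(y)=10e^{-y^2/2}$ and $G_1(y)=10ye^{-y^2/2}$. Attach to $I_2,I_4,I_6$, respectively, the three terms
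\[
\frac{\varsigma}{\sqrt{\ell_2}}\,G_0\Big(\frac{x-z}{\ell_2}\Big),\qquad
\frac{\varsigma}{\sqrt{\ell_4}}\,G_1\Big(\frac{x-z}{\ell_4}\Big),\qquad
\frac{\varsigma}{\sqrt{\ell_6}}\,G_0\Big(\frac{x-z}{\ell_6}\Big).
\]
Let $T$ be the sum of these terms over all blocks. By Lemma \ref{signs},
\begin{equation}\label{upper-signs}
V(S-T)\le2n+(2+3+2)B=2n+7B.
\end{equation}

Now let $I$ be an interval of length $\ell$ in some block, and let $x\in U_I$. We estimate at $x$ the terms not attached to $I$. Terms of a given width $\ell'$ belong to disjoint clusters, so their centers are $\ell'$-separated. Also $|G_0(y)|+|G_1(y)|\le C(1+|y|)^{-2}$. If the centers under consideration are all at distance at least $q\ell'$ from $x$, then the absolute values of these terms add up to at most $C\ell'^{-1/2}(1+q)^{-1}$, with an absolute constant $C$. We may take
\[
q=0\ \text{ if }\ell'>\ell,\qquad q=2^{R-2}\ \text{ if }\ell'=\ell,\qquad q=\frac{\ell}{2\ell'}\ \text{ if }\ell'<\ell.
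\]
Indeed, in the second case the centers lie outside $2^RI$, and in the third case they lie in $Z$. Since $\ell'/\ell$ is a power of $2^R$, the sum over all widths is at most $C2^{-R/2}\ell^{-1/2}$. Fix $R$ so that this is at most $\frac12\ell^{-1/2}$.

\medskip\noindent\emph{Step 4: counting signs.} Return to one block. For odd $i$ we have $\varsigma S(x_{I_i})\ge\ell_i^{-1/2}$, and no term is attached to $I_i$. So $S$ determines the sign of $S-T$ at $x_{I_i}$. For even $i$, \eqref{position} gives $|S(z\pm\ell_i)|<2\ell_i^{-1/2}$, while the term attached to $I_i$ exceeds $6\ell_i^{-1/2}$ in absolute value at these two points. So that term determines the sign there. Consequently $\varsigma(S-T)$ has the signs $+,-,+,-,+,-,+$ at
\[
x_{I_1}<z+\ell_2<x_{I_3}<z+\ell_4<x_{I_5}<z+\ell_6<x_{I_7},
\]
and the signs $-,+,-$ at
\[
z-\ell_6<z-\ell_4<z-\ell_2.
\]
This gives eight sign changes in $[z-\ell_6,z-\ell_2]\cup[x_{I_1},x_{I_7}]\subset O_Y$. For different blocks of one cluster these sets are disjoint by \eqref{position}. For different clusters they are disjoint by Step 1. Hence $V(S-T)\ge8B$.

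Comparing with \eqref{upper-signs}, we get $B\le2n$. The lemma now follows from \eqref{blocks}. \qed

\section{Lower Bounds}\label{lower}

We finish by showing that the order in Theorem \ref{variation} is optimal, and that Theorem \ref{line} holds only on the line.

\begin{proposition}\label{sharp}
Let $n\ge1$.
\begin{itemize}
\item[(a)] In every dimension there is an $f$ with $\|f\|_{\Kone}\le1$ and $\sigma_n(f,\D)\ge cn^{-1/2}$.
\item[(b)] If $d\ge2$, there is a combination $f\neq0$ of $2n$ Gaussians for which the iterates \eqref{alg} satisfy $\|f-f_N\|\ge\|f\|/2$ for all $N\le cn^{(d+1)/2}$. Thus \eqref{instance} fails for every $b>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $f=(8n)^{-1}\sum_{i=1}^{8n}(-1)^ig(\cdot-10ie_1)$. Then $(-1)^if\ge c/n$ on the unit cube centered at $10ie_1$. A line through these cubes parallel to $e_1$ meets them in $4n$ disjoint pairs of consecutive unit segments. By Lemma \ref{signs}, a combination $S$ of $n$ Gaussians changes sign at most $2n$ times on the line. So in at least $2n$ pairs there is a segment on which $|f-S|\ge c/n$. Integrating over the lines gives $\|f-S\|^2\ge c/n$.

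(b) Let $P(x)=\operatorname{Re}(x_1+ix_2)^n$ and $F(x)=P(x)e^{-|x|^2/2}$. Then $\|F\|^2=c\,n!$. Since $P$ is harmonic and homogeneous,
\[
\langle F,g_{(x,t)}\rangle=C\,t^{d/2}(1+t^2)^{-n-d/2}P(x)\,e^{-|x|^2/(2+2t^2)}.
\]
Maximizing in $x$ and then in $t$, and using Stirling's formula, we find
\[
\|F\|_*=C(n/e)^{n/2}\max_{t>0}\,t^{d/2}(1+t^2)^{-(n+d)/2}\le Cn^{-(d+1)/4}\|F\|.
\]
Let $v_j=e_1\cos(\pi j/n)+e_2\sin(\pi j/n)$. The sum $\sum_{j=1}^{2n}(-1)^j(x\cdot v_j)^k$ vanishes for $k<n$ and is a non-zero multiple of $P(x)$ for $k=n$. Hence $y^{-n}\sum_j(-1)^jg(\cdot-yv_j)$ converges in $L^2$ to a non-zero multiple of $F$ as $y\to0$. For small $y$, this sum is a function $f$ with $\|f\|_*\le Cn^{-(d+1)/4}\|f\|$. By \eqref{energy},
\[
\|r_N\|\,\|f\|\ge\langle r_N,f\rangle\ge\|f\|^2-\|f\|_*\sum_{i\le N}a_i\ge\|f\|^2-\sqrt N\,\|f\|_*\|f\|,
\]
which proves the claim.
\end{proof}

\end{document}
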